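# OPTIMAL PITS AND THE ARITHMETIC OF BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of an open pit mine is computed by cutting the ground into blocks of side $h$ and solving a finite problem. We ask how far the result can be from the value of the continuous problem. For a cubic domain, a constant circular or elliptic slope cone, and a block model that keeps all precedence relations, we determine the worst error over profit functions bounded in $C^4$, up to the square of a logarithm. It is governed by the small values of a ternary quadratic form at integer points. For circular cones it is of order exactly $h$ when the walls stand at $45^\circ$, of order $h^2$ up to logarithms at $30^\circ$ and $60^\circ$, and $h^{3/2+o(1)}$ for almost every slope.

*Mathematics Subject Classification.* 49M25, 90C35, 11P21, 11J25.

*Keywords and phrases.* Optimal pit, block model, discretization error, lattice points, quadratic forms.

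## 1. INTRODUCTION

An open pit mine reaches its ore by removing the waste above it, and its walls may not exceed a prescribed slope. Ekeland and Queyranne [5] showed that the problem of finding the most profitable pit in continuous space is dual to a transportation problem. What is solved in practice is a different problem, the *block model*, in which the ground is cut into blocks and each block is either mined or left. How much of the profit reported by the block model is really there? And how fast does the discrepancy disappear as the side $h$ of the blocks decreases?

The blocks cut by the wall have total volume $O(h)$, so the error is $O(h)$. One may hope for more, since a small translation of an optimal wall has no first-order effect on profit. On the other hand, the optimizer will exploit any defect of the grid. Suppose the slope is $45^\circ$ and there are $n=1/h$ levels. Every integer vector $(i,j,k)$ with $\sqrt{i^2+j^2}\le k\le n$ satisfies $j^2\le 2n(k-i)^2$, and hence $k\ge i+j/\sqrt{2n}$. The block model therefore accepts a plane wall of slope $\sqrt{1+h/2}$, which is too steep by about $h/4$.

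This defect is arithmetic, and we show that arithmetic decides the general case. Consider a cubic domain, a constant slope $s$, and profit functions bounded in $C^4$. Up to the square of a logarithm, the worst error is of order $h/R$, where
$$R=\min_{m\in\mathbb Z^3\setminus\{0\}}\Big(|m|+\frac{|m_1^2+m_2^2-s^2m_3^2|}{s^2h}\Big).$$
It follows that the block model is a first-order method at $45^\circ$, essentially a second-order method at $30^\circ$ and $60^\circ$, and a method of order $3/2$ for almost every slope. Among the angles with a rational number of degrees, $45^\circ$ is the only one at which it is of first order.

Section 3 sets up the model, allowing elliptic slope cones. There we use the double conjugation of [5] to turn an optimal set of blocks into a pit whose wall is an envelope of upward cones in the waste, and of downward cones in the ore. Section 4 counts lattice points under an arbitrary envelope of this kind. Section 5 deduces the upper bound, and Section 6 constructs a deposit that gives the lower bound. The results are collected in Section 7, as Theorem 7.1 and Corollary 7.3.

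## 2. RELATED WORK

The block model goes back to Lerchs and Grossmann [10], and Picard [16] reduced it to a minimum cut problem. Continuous formulations are due to Matheron [12], Alvarez *et al.* [1], and Ekeland and Queyranne [5]. It is well understood that blocks distort slopes, and the mining literature addresses this by designing precedence patterns [4, 9]. We keep every precedence relation between block centres, so the error studied here is the one that survives when the pattern is complete. We know of no earlier estimate of it beyond the elementary $O(h)$.

The closest mathematical precedent is the work of Skriganov [19] on lattice points in axis-parallel boxes; see also [20]. There the error is controlled by the product of the coordinates on the dual lattice, and it is logarithmic when this product stays away from zero. Our $R$ plays a similar role, as does the Zaremba index in numerical integration [14, Chap. 5]. Pit walls, however, form an infinite-dimensional family of surfaces, which may be curved and have arbitrarily many creases.

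The slope order is also the causal order of three-dimensional Minkowski space. Saravani and Aslanbeigi [18] observed numerically that Lorentz-invariant lattices measure order intervals very accurately in dimension two, and that $\mathbb Z^3$ does so poorly in dimension three. The latter is our $45^\circ$ case.

The cells of Section 4 are modelled on Macbeath regions in convex geometry [2]. The idea that semiconcavity of conjugate potentials improves sampling rates is familiar in optimal transportation [11].

Finally, the exponent $3/2$ requires a quantitative Oppenheim theorem. The optimal exponent is known for almost every indefinite ternary form [6]. For the one-parameter families $m_1^2+\alpha_2m_2^2-\alpha m_3^2$, Bourgain [3] obtained it under the Lindelöf hypothesis, and a weaker exponent unconditionally. We need only $\alpha_2=1$, and we prove that case unconditionally in Lemma 7.2.

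## 3. THE MODEL

Points are written $x=(y,z)\in\mathbb R^2\times\mathbb R$, where $z$ is the height, and other vectors are written $u=(u',u_3)$. Let $E=[0,1]^3$, fix an invertible $2\times2$ matrix $L$, and set
$$K=\{(y,z): z\ge |Ly|\},\qquad \Gamma(x)=(x+K)\cap E .$$
Walls of slope $s$ correspond to $L=s\,\mathrm{Id}$. As in [5], a *pit* is a measurable set $F\subset E$ with $\Gamma(F)=F$. For a profit function $g$, let $V(g)$ be the supremum of $\int_Fg$ over all pits.

**Definition 3.1.** Let $h=1/n$, cut $E$ into $n^3$ equal cubes, and let $E_h$ be the set of their centres. A *block pit* is a set $S\subset E_h$ with $\Gamma(S)\cap E_h=S$. We put
$$V_h(g)=\max_S\ h^3\sum_{x\in S}g(x),\qquad \mathcal E(h)=\sup\big\{|V_h(g)-V(g)| : \|g\|_{C^4(E)}\le1\big\}.$$

The error $\mathcal E(h)$ will be compared with $\Delta=h/R$, where
$$q(m)=m_3^2-|L^{-T}m'|^2,\qquad R=R(h)=\min_{m\in\mathbb Z^3\setminus\{0\}}\big(|m|+|q(m)|/h\big).\tag{3.1}$$
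Taking $m=(0,0,1)$ shows that $1\le R\le 2/h$, so $h^2/2\le\Delta\le h$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $L$.

Until the end of Section 6 we use the coordinates $(Ly,z)$, which changes values and norms only by constant factors. Then $K=\{z\ge|y|\}$, and $E$ is a parallelepiped with horizontal and vertical faces. The block centres are the points in $E$ of a translate $\Lambda_0$ of the lattice $\Lambda=h(L\mathbb Z^2\times\mathbb Z)$. Let $v$ be the covolume of $\Lambda$, and define
$$D(\varphi)=v\sum_{x\in\Lambda_0}\varphi(x)-\int\varphi,\qquad \hat\varphi(\xi)=\int\varphi(x) e^{-i\xi\cdot x}dx,$$
$$\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\},\qquad Q(\xi)=\xi_3^2-|\xi'|^2,\qquad N(\xi)=|Q(\xi)|+|\xi| .$$
The elements of $\Lambda^*$ are the vectors $\frac{2\pi}h(L^{-T}m',m_3)$, so
$$\min_{\Lambda^*\setminus\{0\}}|\xi|\asymp 1/h,\qquad \min_{\Lambda^*\setminus\{0\}}N(\xi)\asymp1/\Delta.\tag{3.2}$$

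Call $U\subset\mathbb R^3$ an *upper set* if $U+K=U$. Pits and block pits are the traces of upper sets on $E$ and $E_h$. If $A$ is nonempty and bounded, the boundary of $A+K$ is the graph of the $1$-Lipschitz function
$$f_A(y)=\inf_{a\in A}\big(a_3+|y-a'|\big).$$

The block model never underestimates by much.

**Lemma 3.2.** *If $\|g\|_{C^2(E)}\le1$, then $V_h(g)\ge V(g)-O(h^2)$.*

*Proof.* Let $F$ be a nonempty pit and $U=F+K$. For $\tau$ in the block centred at the origin, $\{x\in E_h:x+\tau\in U\}$ is a block pit. The mean of its profit over $\tau$ is $\int_Fg^h$, where $g^h$ equals on each block the value of $g$ at its centre. A block that does not meet $\partial U$ contributes $O(h^5)$ to $\int_F(g-g^h)$, by symmetry. Each of the $O(h^{-2})$ other blocks contributes $O(h^4)$. ∎

In the other direction we must make a pit out of an optimal block pit $S$. We remove the waste that its ore does not require, and then take everything that has become free. This is the conjugation $p\mapsto p^{\sharp\flat}$ of [5, Sects. 5–6].

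Let $A=S\cap\{g>0\}$. If $A$ is empty, then $V_h(g)=0$ and we put $F_S=\emptyset$. Otherwise let $f_1=f_A$, let $B$ be the closure of the open set
$$\{x\in\operatorname{int}E: g(x)<0,\ z<f_1(y)\},\tag{3.3}$$
and put
$$f_2(y)=\sup_{b\in B}\big(b_3-|y-b'|\big),\qquad F_S=E\cap\{z\ge f_2(y)\},$$
with $\sup\emptyset=-\infty$. Then $F_S$ is a pit. Note that $g\ge0$ on $A$ and $g\le0$ on $B$.

**Lemma 3.3.** *Suppose $A\ne\emptyset$. Then $F_S$ coincides with $\{z\ge f_1(y)\}$ on $\operatorname{int}E\cap\{g<0\}$, and*
$$V_h(g)=\int_{F_S}g+D(g1_{F_S}).$$

*Proof.* We have $b_3\le f_1(b')$ on $B$, so $f_2\le f_1$ and $F_S\supset (A+K)\cap E$. A point of (3.3) has points of $B$ directly above it, so it is not in $F_S$. This proves the first claim. The block pit $F_S\cap E_h$ therefore contains $A$, and its points with $g<0$ lie in $A+K$, hence in $S$. So it is optimal too. ∎

## 4. A LATTICE POINT PROBLEM

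In this section $\Lambda$ is any lattice, $\Lambda_0$ is any translate of it, and all constants are absolute. We assume that $0<\delta\le\eta\le1/16$ and
$$|\xi|\ge1/\eta,\qquad N(\xi)\ge1/\delta\qquad\text{for all }\xi\in\Lambda^*\setminus\{0\}.\tag{4.1}$$
We take a nonempty compact set $A\subset\{|a'|\ge10\}$ and write $f=f_A$. Our aim is to count lattice points below the graph of $f$ with an error of order
$$I=\delta\log(2\eta/\delta).$$
We shall cut this region into cells that are long in the direction of steepest ascent of the wall. Two standard tools are needed.

**Lemma 4.1** (Hörmander [7, Thm. 1.4.10]). *Let $X\subset\mathbb R^3$ be open, with a norm $\|\cdot\|_x$ given for each $x\in X$, and let $c>0$. Suppose that $\|u\|_x\le c$ implies $x+u\in X$ and $\frac12\|\cdot\|_x\le\|\cdot\|_{x+u}\le2\|\cdot\|_x$. Then there are points $x_j$ whose cells $\Omega_j=\{x:\|x-x_j\|_{x_j}<c\}$ cover $X$ with bounded overlap. There are also nonnegative $\chi_j\in C_c^\infty(\Omega_j)$, with sum $1$ on $X$, whose derivatives of order $k$, measured in $\|\cdot\|_{x_j}$, are bounded in terms of $k$ and $c$.*

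**Lemma 4.2.** *Consider a norm with unit ball $\Omega$, and let $\sigma$ be the minimum of the dual norm on $\Lambda^*\setminus\{0\}$. If $\varphi\in C^4$ is supported in a translate of $\Omega$, and its derivatives of order at most $4$ are bounded by $1$ in this norm, then $|D(\varphi)|\lesssim|\Omega|\sigma^{-4}$. If $\sigma\ge1$, every translate of $\Omega/2$ contains $O(|\Omega|/v)$ points of $\Lambda_0$.*

*Proof.* By John's theorem and a linear change of variables, we may assume that the norm is comparable to the Euclidean one. Then $|\hat\varphi(\xi)|\lesssim|\Omega||\xi|^{-4}$, and distinct points of $\Lambda^*$ are at distance $\gtrsim\sigma$. Poisson summation gives the first claim. For the second, apply the first to a bump function that majorizes the indicator of the translate. ∎

Let $X=\{|y|<3,\ z<f(y)\}$. For $x\in \overline X$ and $a\in A$, put
$$t(x)=f(y)-z,\qquad t_a=a_3+|y-a'|-z,\qquad e_a=\frac{y-a'}{|y-a'|}.$$
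Thus $t=\min_at_a$ is the depth below the wall. For $x\in X$, define
$$\|u\|_x=\max\Big\{\frac{|u|}{3-|y|},\ \sup_{a\in A}\frac{|u'\cdot e_a-u_3|}{t_a},\ \sup_{a\in A}\frac{|u'\wedge e_a|}{\sqrt{t_a}}\Big\},$$
where $\wedge$ is the determinant in the plane. Note that $|u|\le3\|u\|_x$.

**Lemma 4.3.** *These norms satisfy the hypothesis of Lemma 4.1 for an absolute constant $c\le1/12$. Moreover, $\|u\|_x\le c$ implies $\frac12t(x)\le t(x+u)\le2t(x)$.*

*Proof.* Let $\|u\|_x\le c$, and move from $x$ to $x+u$. The quantity $3-|y|$ changes by a factor $1+O(c)$. Fix $a\in A$ and put $b=y-a'$, so that $|b|\ge7$. Since
$$|b+u'|=|b|+u'\cdot e_a+O(|u'\wedge e_a|^2),$$
$t_a$ changes by a factor $1+O(c)$. The vector $e_a$ turns through an acute angle $\theta$ with $\sin\theta=|u'\wedge e_a|/|b+u'|$, so $\theta\lesssim c\sqrt{t_a}$.

For any vector $\zeta$, the quantity $\zeta'\wedge e_a$ therefore changes by at most $\theta|\zeta|\lesssim c\sqrt{t_a}\|\zeta\|_x$. Likewise $\zeta'\cdot e_a$ changes by at most $\theta|\zeta'\wedge e_a|+\theta^2|\zeta|\lesssim c\,t_a\|\zeta\|_x$. Hence $\|\zeta\|_{x+u}=(1+O(c))\|\zeta\|_x$, and it suffices to take $c$ small. ∎

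The length of a cell is limited by the creases of the wall. Let $\ell(y)$ be the largest $r\in[0,1]$ such that $f(y+re)=f(y)+r$ for some unit vector $e$. This function is upper semicontinuous. Put
$$T(y)=\min\{\eta,\ \delta/\ell(y)\}\in[\delta,\eta].$$

**Lemma 4.4.** $\int_{|y|\le2}T(y)\,dy\lesssim I$.

*Proof.* For $|p|\le2$, choose $a\in A$ attaining $f(p)$ and let $e_p=(p-a')/|p-a'|$. For any other such point $\tilde p$,
$$f(\tilde p)\le f(p)+e_p\cdot(\tilde p-p)+\tfrac12|\tilde p-p|^2 .$$
Adding the symmetric inequality gives $(e_p-e_{\tilde p})\cdot(p-\tilde p)\le|p-\tilde p|^2$. For $0<r<1$, the map $\Phi(p)=p-re_p$ thus satisfies $|\Phi(p)-\Phi(\tilde p)|\ge(1-r)|p-\tilde p|$. Also $f(\Phi(p))=f(p)-r$, so $\ell(\Phi(p))\ge r$.

The image of the disc of radius $2-r$ lies in the disc of radius $2$, and it has outer area at least $\pi(1-r)^2(2-r)^2$. Hence $\{|y|\le2:\ell(y)<r\}$ has area $O(r)$. So $\{|y|\le 2: T>\lambda\}$ has area $O(\delta/\lambda)$ for $\delta<\lambda<\eta$. Integrate in $\lambda$. ∎

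Let $\sigma(x)$ be the minimum on $\Lambda^*\setminus\{0\}$ of the norm dual to $\|\cdot\|_x$, and let $\bar t=\min(t,1)$. Since $\|u\|_x\le2|u|/\bar t(x)$ when $|y|\le2$, a minimizer $\xi$ satisfies
$$\bar t(x)\,|\xi|\le2\sigma(x),\qquad\text{and so}\qquad \bar t(x)\le2\eta\,\sigma(x)\qquad(|y|\le 2).\tag{4.2}$$
The quadratic form enters in the next lemma.

**Lemma 4.5.** *For $k\ge1$, the set*
$$Y_k=\{x\in X:\ |x|\le2,\ \text{and } \sigma(x)\le k\text{ or }t(x)\le k\delta\}$$
*has volume $O(k^2I)$.*

*Proof.* Let $x\in X$ with $|y|\le2$, and suppose that $\ell=\ell(y)>0$ is attained in the direction $e$. Fix $a\in A$, put $b=y-a'$, and let $\theta$ be the angle between $e$ and $e_a$. Since $a_3+|b+\ell e|\ge f(y)+\ell>z+\ell$, we have
$$t_a\ge|b|+\ell-|b+\ell e|=\frac{2|b|\ell(1-\cos\theta)}{|b|+\ell+|b+\ell e|}\ge\frac{\ell(1-\cos\theta)}2\ge\frac{\ell\sin^2\theta}4 .$$
Together with $t_a\ge\bar t$, this shows that the two vectors
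$$\ell\,(e,1)\qquad\text{and}\qquad\sqrt{\ell\bar t}\,(e^\perp,0)$$
have $\|\cdot\|_x$-norm at most $2$.

Let $\xi$ attain $\sigma=\sigma(x)$, and set $\alpha=\xi_3+\xi'\cdot e$ and $\beta=\xi'\cdot e^\perp$. Then $\ell|\alpha|\le2\sigma$ and $\ell\bar t\beta^2\le4\sigma^2$. Now $Q(\xi)=\alpha(\xi_3-\xi'\cdot e)-\beta^2$, so (4.1) and (4.2) give
$$\frac1\delta\le N(\xi)\lesssim\frac{\sigma+\sigma^2}{\ell\,\bar t}.$$
With (4.2), which also covers the case $\ell=0$, we obtain $\bar t\lesssim(\sigma+\sigma^2)T(y)$.

Thus $\bar t\lesssim k^2T(y)$ on $Y_k$. As $Y_k$ is bounded, the vertical line over $y$ meets it in length $O(k^2T(y))$. Apply Lemma 4.4. ∎

**Proposition 4.6.** *Let $w$ be supported in the unit ball, with $\|w\|_{C^4}\le1$, and let $H$ be either $\{z<f(y)\}$ or $\{z\le f(y)\}$. Then*
$$|D(w1_H)|\lesssim\delta\log(2\eta/\delta).$$

*Proof.* Take the cells given by Lemmas 4.1 and 4.3. They have Euclidean diameter at most $1/2$. On $\Omega_j$, both $\sigma$ and $t$ are within a factor $2$ of their values at $x_j$. Call $\Omega_j$ *good* if $\sigma(x_j)\ge1$. The cells that meet the unit ball and have $k\le\sigma(x_j)<2k$ lie in $Y_{4k}$. By Lemmas 4.2 and 4.5,
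$$\sum_{j\text{ good}}|D(w\chi_j)|\lesssim\sum_{k=1,2,4,\dots}k^{-4}|Y_{4k}|\lesssim I .$$
The remainder $w\,(1_H-\sum_{\text{good}}\chi_j)$ is bounded by $1$. It vanishes outside the set $Z$ of points of the unit ball that either lie on the graph of $f$, or lie in $X$ and have $\sigma<2$. We have $|Z|\le|Y_2|\lesssim I$, so it remains to prove that $v\,\#(Z\cap\Lambda_0)\lesssim I$. For this we cover $Z$ by translates of good cells.

Let $x\in Z$, and let $\mathbf e=(0,0,1)$. By (4.2), $t(x)\le4\eta$. Let $\tau$ be the first of the numbers $\delta,2\delta,4\delta,\dots$ such that
$$\tau\ge t(x)\qquad\text{and}\qquad\sigma(x-\tau\mathbf e)\ge2 .$$
By (4.2), both conditions hold once $\tau\ge4\eta$, so $\tau\le8\eta\le1/2$. The point $\tilde x=x-\tau\mathbf e$ has depth between $\tau$ and $2\tau$.

Suppose that $\tau>\delta$. Then either $t(x)>\tau/2$ or $\sigma(x-\frac\tau2\mathbf e)<2$. In both cases $\tilde x$ is joined to a point where $\sigma<2$ by a vertical segment of length at most $\tau$ on which $t\ge\tau/2$. Along this segment $\|\mathbf e\|\le4/\tau$. A bounded number of applications of Lemma 4.3 gives $\sigma(\tilde x)\lesssim1$. If instead $\tau=\delta$, then $t(\tilde x)\le2\delta$.

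In either case, a cell $\Omega_j$ containing $\tilde x$ is good and lies in $Y_C$, for an absolute constant $C$. Since $\tau/2\le t(x_j)\le4\tau$, each cell occurs with at most four values of $\tau$. The translates $\Omega_j+\tau\mathbf e$ so obtained cover $Z$. The second part of Lemma 4.2 gives $v\,\#(Z\cap\Lambda_0)\lesssim|Y_C|\lesssim I$. ∎

## 5. BOUNDING THE ERROR FROM ABOVE

We return to the pit $F=F_S$ of Lemma 3.3, with $\|g\|_{C^4(E)}\le1$. Extend $g$ to a $C^4$ function on $\mathbb R^3$ supported in a fixed ball. After multiplying by a constant, we may assume that its derivatives of order at most $4$ are bounded by $1$.

Proposition 4.6 requires the apexes of the cones to be far away. This fails where the wall passes from ore to waste, but there $g$ is small. Let $W=\partial F\cap\operatorname{int}E$ be the wall, and put
$$\rho(x)=\min\Big\{1,\ \min\big(|g(x)|,\operatorname{dist}(x,\partial E)\big)+\operatorname{dist}(x,W)+h\Big\},$$
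with $\rho=1$ if $W$ is empty. This function is $2$-Lipschitz. Lemma 4.1, for the norms $|u|/\rho(x)$ and $c=1/400$, gives balls $\Omega_j$ with centres $x_j=(y_j,z_j)$ and radii $r_j=\rho(x_j)/400$, and a partition of unity $\chi_j$. We keep only the balls that meet $E$. Rescaled to the unit ball, $g\chi_j$ has $C^4$ norm $O(\omega_j)$, where
$$\omega_j=|g(x_j)|+r_j .$$

**Lemma 5.1.** *For $0<r\le1$, we have $\sum_{r\le r_j<2r}\omega_j\lesssim1/r$.*

*Proof.* Put $\gamma(y)=\max\{0,-g(y,f_1(y))\}$. We first show that, for every interval $J$,
$$\int_{\{f_1\in J\}}\gamma\,dy\lesssim|J|.\tag{5.1}$$
If $a\in A$ attains $f_1(y)$, then $\sqrt2\,|y-a'|=|(y,f_1(y))-a|\ge\gamma(y)$, because $g(a)\ge0$. Locally in $\{\gamma>0\}$, the function $f_1$ is therefore a minimum of smooth functions with unit gradient and Hessian $O(1/\gamma)$. So on this open set $|\nabla f_1|=1$ almost everywhere, and $\operatorname{div}\nabla f_1\le C/\gamma$ in the sense of distributions.

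Let $\psi$ decrease linearly from $1$ to $0$ across $J$ and be constant on either side. Testing the last inequality against $(\gamma-\varepsilon)_+\psi(f_1)$ gives
$$\frac1{|J|}\int_{\{f_1\in J\}}(\gamma-\varepsilon)_+\le C\,|\{\gamma>0\}|+\int|\nabla\gamma|\lesssim1 .$$
Letting $\varepsilon\to0$ proves (5.1).

We may assume that $r$ is small. Then each $x_j$ in the sum is within $O(r)$ of $W$, and either $|g(x_j)|\lesssim r$ or $x_j$ is within $O(r)$ of $\partial E$. Since $W$ lies on a Lipschitz graph, there are $O(r^{-2})$ such balls, and $O(r^{-1})$ of them are within $O(r)$ of a vertical face. So it suffices to treat the balls within $O(r)$ of a horizontal face $z=z_0$ that have $|g(x_j)|\ge C_1r$, where $C_1$ is a large constant.

Suppose $g(x_j)<0$. By Lemma 3.3, the points of $W$ near $x_j$ lie on the graph of $f_1$. On the disc $|y-y_j|<r$ we thus have $|f_1-z_0|\lesssim r$ and $\gamma\ge|g(x_j)|/2$. These discs have bounded overlap, so (5.1) gives $r^2\sum|g(x_j)|\lesssim r$. The case $g(x_j)>0$ is symmetric, with $B$ and $f_2$ in place of $A$ and $f_1$. ∎

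**Proposition 5.2.** $|D(g1_F)|\lesssim\Delta\log^2(2R)$.

*Proof.* We claim that
$$|D(g\chi_j1_F)|\lesssim\omega_jr_j\big(h^2+\min(\Delta,hr_j)\log(2R)\big).\tag{5.2}$$
Let $C_2\ge 1$ be a large constant. If $r_j\le C_2h$, the left side is $O(\omega_jh^3)$, which suffices since $r_j\gtrsim h$.

For every $j$, the second derivatives of $g\chi_j$ are $O(\omega_jr_j^{-2})$. The midpoint rule on the blocks of $E$ therefore gives
$$|D(g\chi_j1_E)|\lesssim\omega_jr_jh^2.\tag{5.3}$$
If $\Omega_j$ does not meet $W$, then $1_F$ is constant on $\Omega_j\cap\operatorname{int}E$, and (5.2) follows.

In the remaining case, $\Omega_j$ meets $W$ and $r_j>C_2h$. By the definition of $\rho$, both $|g(x_j)|$ and $\operatorname{dist}(x_j,\partial E)$ exceed $100r_j$. Rescale so that $\Omega_j$ is the unit ball. The ball of radius $100$ then lies in $\operatorname{int} E$, and $g$ has a constant strict sign on it.

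Suppose this sign is negative. In that ball, $F$ coincides with $\{z\ge f_1\}$, and there is no point of $A$. The graph of $f_1$ meets the unit ball, so $|f_1|\le3$ on the unit disc. A point $a\in A$ with $|a'|<10$ has $|a_3|>90$, so it cannot attain $f_1$ on the unit disc and may be discarded.

By (3.2), the rescaled lattice satisfies (4.1) with
$$\eta=C_0h/r_j,\qquad\delta=C_0\min(\Delta/r_j^2,\ h/r_j),$$
for a constant $C_0$. We have $1\le\eta/\delta\le R$, and $\eta\le1/16$ if $C_2$ is large. Apply Proposition 4.6 to $\{z<f_1\}$, scale back, and use (5.3) to pass to the complement. This gives (5.2). If the sign is positive, the reflection $x\mapsto-x$ turns $\{z\ge f_2\}$ into $\{z\le f_{-B}\}$, and the same argument applies.

Now sum (5.2), grouping the radii dyadically between $h/400$ and $1$. By Lemma 5.1,
$$|D(g1_F)|\lesssim h^2\log(2/h)+\log(2R)\sum_{k\ge0}\min(\Delta,2^{-k}h)\lesssim h^2\log(2/h)+\Delta\log^2(2R).$$
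Since $1\le R\le2/h$, we have $h\log(2/h)\lesssim\log(2R)/R$, so the first term is absorbed by the second. ∎

## 6. BOUNDING THE ERROR FROM BELOW

A single deposit, suitably rotated and translated, will give the lower bound. Let $G^+(y_1,z)\ge0$ be smooth, even in $y_1$, supported in the unit disc, and positive at the origin. Let $\kappa\ge0$ and $b\ge0$ be smooth compactly supported functions on $\mathbb R$ with integral $1$, where $\kappa$ is supported in $(1,2)$. Writing $\zeta=z-|y_1|$, put
$$G(y_1,z)=G^+(y_1,z)-\kappa(|y_1|)\,e^{-\zeta}\int_0^\infty G^+(t,\zeta+t)\,dt,\qquad g_0(x)=b(y_2)\,G(y_1,z).$$

Along each half-line $t\mapsto(\pm t,y_2,\zeta+t)$, $t\geq 0$, the function $g_0$ is first nonnegative and then nonpositive. Its integral there is a nonnegative multiple of $1-e^{-\zeta}$. An upper set meets the half-line in a final segment, so the best choice is the whole half-line if $\zeta\ge0$, and nothing otherwise. Hence the trench $U_0=\{z\ge|y_1|\}$ is optimal. We also record that
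$$G(0)>0,\qquad\int G(y_1,|y_1|)\,dy_1=0.\tag{6.1}$$

Place the origin at the centre of $E$. After a dilation, and keeping the normalization $\int b=1$, we may assume that $g_0$ is supported in a small ball about the origin. Let $g_\theta$ be its rotation through the angle $\theta$ about the vertical axis. All the $g_\theta$ and their small translates have the same value $V_0$.

**Lemma 6.1.** *For every sufficiently large $\xi\in\mathbb R^3$, there are an angle $\theta$ and an upper set $U$ such that*
$$\int_Ug_\theta+\big|\widehat{g_\theta1_U}(\xi)\big|-V_0\gtrsim1/N(\xi).$$
*If $\xi\to\infty$ along a ray with $\xi_3=|\xi'|$, then $\theta$ tends to the argument of $\xi'$.*

*Proof.* We rotate $\xi$ instead of $g_0$, and we may assume $\xi_3\ge0$. Put $\alpha=\xi_3+\xi_1$ and $\beta=\xi_3-\xi_1$. In the coordinates $(y_1,z)=(t_1-t_2,t_1+t_2)$, the section of $U_0$ is a quadrant. Integration by parts gives
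$$\widehat{g_01_{U_0}}(\xi)=-\frac{2\hat b(\xi_2)}{\alpha\beta}\Big(G(0)+O\big(|\alpha|^{-1}+|\beta|^{-1}\big)\Big),\tag{6.2}$$
$$J(\alpha):=\int_0^\infty G(t,t)e^{-i\alpha t}dt=\frac{G(0)}{i\alpha}+O(\alpha^{-2}).$$
Fix $k$ so large that $J(2k)\ne0$, and that the $O$-term in (6.2) is at most $G(0)/2$ in modulus when $|\alpha|,|\beta|\ge k$.

Suppose first that $\big|\xi_3-|\xi'|\big|\ge k$. Rotate so that $\xi'=(|\xi'|,0)$. Then $|\alpha|,|\beta|\ge k$ and $\alpha\beta=Q(\xi)$, so $U=U_0$ works.

Otherwise put $\lambda=\xi_3\asymp|\xi|$, and rotate so that $\xi_1=\lambda-2k$. Then $\beta=2k$, $\alpha\asymp\lambda$ and $\xi_2^2\asymp\lambda$. In particular $\xi_2/\xi_1\to0$, which gives the last assertion of the lemma. We now corrugate the wall. For a small $\varepsilon>0$, let
$$U=\Big\{z\ge(1-\mu)|y_1|+\frac\varepsilon\lambda\cos(\xi_2y_2)\Big\},\qquad\mu=\Big(\frac{\varepsilon\xi_2}\lambda\Big)^2\lesssim\frac{\varepsilon^2}\lambda .$$
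The squared slope is at most $(1-\mu)^2+\mu\le1$, so $U$ is an upper set. On the support of $g_0$, the wall has moved by $\frac\varepsilon\lambda\cos(\xi_2y_2)+O(\varepsilon^2/\lambda)$. For $\nu\in\{0,\xi\}$, Taylor's formula gives
$$\widehat{g_01_U}(\nu)-\widehat{g_01_{U_0}}(\nu)=-\frac\varepsilon\lambda\int\cos(\xi_2y_2)\,g_0(y,|y_1|)\,e^{-i\nu\cdot(y,|y_1|)}dy+O\Big(\frac{\varepsilon^2}\lambda\Big).$$

For $\nu=0$ the integral vanishes, by (6.1). For $\nu=\xi$ it equals $\frac12\big(1+\hat b(2\xi_2)\big)\big(J(\alpha)+J(2k)\big)$, which tends to $J(2k)/2$ as $\lambda\to\infty$. By (6.2), $\widehat{g_01_{U_0}}(\xi)=o(1/\lambda)$. The quantity in the lemma is therefore at least
$$\lambda^{-1}\big(\tfrac12\varepsilon|J(2k)|-O(\varepsilon^2)-o(1)\big).$$
Fix $\varepsilon$ small, and note that $\lambda\le N(\xi)$. ∎

**Proposition 6.2.** *For small $h$, we have $\mathcal E(h)\gtrsim\Delta$. Moreover, there is $c>0$ such that, for small $h$ and each $\xi\in\Lambda^*\setminus\{0\}$, the angle $\theta$ of Lemma 6.1 satisfies*
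$$V_h(g_\theta)-V(g_\theta)\ge c/N(\xi)-O(h^2).\tag{6.3}$$

*Proof.* Let $\Psi(\tau)$ be the maximum of $v\sum_{x\in\Lambda_0\cap U'}g_\theta(x+\tau)$ over all upper sets $U'$. This function is continuous and $\Lambda$-periodic, and it equals $V_h(g_\theta(\cdot+\tau))$ for $|\tau|\lesssim h$. Let $\tau_0=O(h)$ be a point where it is maximal.

With $U$ as in Lemma 6.1, put $P(\tau)=v\sum_{x\in\Lambda_0}(g_\theta1_U)(x+\tau)$. Then $P\le\Psi(\tau_0)$. The mean of $P$ is $\int_Ug_\theta$, and its Fourier coefficient at $\xi$ has modulus $|\widehat{g_\theta1_U}(\xi)|$. The Fourier coefficients of the nonnegative function $\Psi(\tau_0)-P$ are bounded by its mean, so
$$\Psi(\tau_0)\ge\int_Ug_\theta+\big|\widehat{g_\theta1_U}(\xi)\big|\ge V_0+c/N(\xi).$$
The functions $g_\theta(\cdot+\tau_0)$ are bounded in $C^4$. Taking $\xi$ to minimize $N$ gives the first claim.

For the second, take $U'$ optimal at $\tau_0$. The corresponding sum is a function of $\tau$ that has bounded Hessian, lies below $\Psi$, and is maximal at $\tau_0$. Hence $\Psi(0)\ge\Psi(\tau_0)-O(h^2)$. ∎

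## 7. ANSWERING THE ORIGINAL QUESTION

**Theorem 7.1.** *Let $E=[0,1]^3$, let the slope cone be $\{z\ge|Ly|\}$ with $L$ invertible, and define $R=R(h)$ by (3.1). There are constants $c,C>0$, depending only on $L$, such that for all sufficiently small $h=1/n$:*

1. *The worst error of the block model satisfies*
$$c\,\frac hR\ \le\ \mathcal E(h)\ \le\ C\,\frac hR\log^2(2R).$$
2. *If $\|g\|_{C^4(E)}\le1$, then $V_h(g)\ge V(g)-Ch^2$.*
3. *If $\|g\|_{C^4(E)}\le1$ and $S$ is any optimal block pit, then the pit $F_S$ has profit at least $V(g)-C\frac hR\log^2(2R)$.*

*Proof.* Part (2) is Lemma 3.2, and the lower bound in (1) is Proposition 6.2. By Lemma 3.3 and Proposition 5.2,
$$V_h(g)\le\int_{F_S}g+O\big(\Delta\log^2(2R)\big).$$
This also holds when $A=\emptyset$. Since $\int_{F_S}g\le V(g)$ and $h^2\le2\Delta$, the remaining claims follow from this inequality and (2). ∎

We now take $L=s\,\mathrm{Id}$, so that $q$ is a multiple of
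$$q_s(m)=m_1^2+m_2^2-s^2m_3^2 .$$
The next proof follows Bourgain's variance method [3]. To avoid the Lindelöf hypothesis we split off a short factor of $m_3$, a familiar device in the theory of Dirichlet polynomials (see, *e.g.*, [13]).

**Lemma 7.2.** *For almost every $s>0$, we have $\min_{0<|m|\le M}|q_s(m)|=M^{-1+o(1)}$ as $M\to\infty$.*

*Proof.* Restrict $\lambda=\log s^2$ to a compact interval $J$, and fix $0<\varepsilon<1/8$. Constants now depend on $J$ and $\varepsilon$.

The inequality $|q_s(m)|<|m|^{-1-\varepsilon}$ forces $|m_3|\asymp|m|$, and it confines $s^2$ to an interval of length $O(|m|^{-3-\varepsilon})$. These lengths are summable, and $q_s$ has no nontrivial zero when $s^2$ is irrational. The Borel–Cantelli lemma gives the lower bound.

For the upper bound, let $M$ be a power of $2$, and put
$$M_1=M^\varepsilon,\qquad M_2=M^{1-\varepsilon},\qquad T=M^2M_2 .$$
Choose, independently and uniformly, integers $k\in(M_1/2,M_1]$ and $l\in(M_2/2,M_2]$, and a point $m'\in\mathbb Z^2$ with $M/C\le|m'|\le CM$, where $C$ is large in terms of $J$. Let $X=\log(|m'|^2/l^2)$ and $Y=-2\log k$.

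We first show that an independent copy $\tilde X$ of $X$ satisfies
$$\mathbb P(|X-\tilde X|\le\delta)\le M^{o(1)}\delta\qquad(1/T\le\delta\le1).\tag{7.1}$$
With $a=|m'|^2$, this event implies $|a\tilde l^2-\tilde al^2|\lesssim\delta M^2M_2^2$. There are $O(M_2^2/d^2)$ pairs $(l,\tilde l)$ with greatest common divisor $d$. For each pair, $a\tilde l^2-\tilde al^2$ has $O(1+\delta M^2M_2^2/d^2)$ possible values. Each value fixes $a$ modulo $l^2/d^2$, so it comes from $O(M^2d^2/M_2^2)$ pairs $(a,\tilde a)$. Summing over $d\le M_2$ gives $O(M^2M_2+\delta M^4M_2^2)$ quadruples. Each $a$ has at most $M^{o(1)}$ representations as a sum of two squares, and the total number of choices is $\asymp M^4M_2^2$. This proves (7.1).

Next we use Vinogradov's estimate [8, Sect. 8.5]: for $t\ge x\ge2$ and an absolute $\beta>0$,
$$\Big|\sum_{k\le x}k^{it}\Big|\lesssim x\exp\big(-\beta(\log x)^3/(\log t)^2\big).$$
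It provides $c=c(\varepsilon)>0$ such that
$$|\mathbb E\,e^{itY}|\lesssim M^{-c}\qquad(M_1\le|t|\le M^4).\tag{7.2}$$

Let $\varphi$ be a smooth probability density, supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Put $p_H(\lambda)=\mathbb E\,[H\varphi(H(\lambda-X-Y))]$. For fixed $k$, $l$ and $\lambda\in J$, the condition $|\lambda-X-Y|\le1/(2M_1^2)$ places $m'$ in an annulus of radius $\asymp M$ and width $\asymp M/M_1^2$. This annulus contains $\asymp M^2/M_1^2$ admissible points. Hence $p_{M_1^2}\gtrsim1$ on $J$.

By Plancherel's theorem,
$$\|p_T-p_{M_1^2}\|_2^2\asymp\int|\mathbb Ee^{itX}|^2\,|\mathbb Ee^{itY}|^2\,\big|\hat\varphi(t/T)-\hat\varphi(t/M_1^2)\big|^2dt .$$
The range $|t|\le M_1$ contributes $O(1/M_1)$, since $\hat\varphi$ is Lipschitz. The range $|t|\ge M^4$ contributes $O(1/M)$, since $\hat\varphi$ decays rapidly. By (7.2), Plancherel's theorem again, and (7.1), the rest is at most a constant times
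$$M^{-2c}\sum_{H\in\{T,M_1^2\}}H\,\mathbb P(|X-\tilde X|\le2/H)\le M^{-2c+o(1)}.$$

So the measure of $\{\lambda\in J:p_T(\lambda)=0\}$ decays like a power of $M$. By Borel–Cantelli, almost every $\lambda\in J$ has $p_T(\lambda)>0$ for all large dyadic $M$. For such $\lambda$ and $M$, some vector $m=(m',kl)$ satisfies $|m|\lesssim M$ and $|q_s(m)|\lesssim M^2/T=M^{-1+\varepsilon}$. Finally let $\varepsilon\to0$ along a sequence. ∎

**Corollary 7.3.** *In the setting of Theorem 7.1, let the cone be circular, with slope $s$. As $h\to0$, and with constants depending on $s$:*

1. *If $s^2$ is a sum of two rational squares, as at $45^\circ$, then $\mathcal E(h)\asymp h$. Moreover, for every positive function $\omega(h)\to0$, there is a fixed $g\in C_c^\infty(\operatorname{int}E)$ with $V_h(g)-V(g)>h\,\omega(h)$ for infinitely many $h$.*
2. *For every other slope, $\mathcal E(h)=o(h)$.*
3. *If $s^2$ is rational but not a sum of two rational squares, as at $30^\circ$ and $60^\circ$, then $h^2\lesssim\mathcal E(h)\lesssim h^2\log^2(1/h)$.*
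4. *For almost every $s$, $\mathcal E(h)=h^{3/2+o(1)}$.*
5. *We have $\mathcal E(h)=O_\varepsilon(h^{4/3-\varepsilon})$ for every $\varepsilon>0$ if $s^2$ is an algebraic irrational, and also if the wall angle is any rational number of degrees other than $45$.*

*Proof.* The form $q_s$ has a nontrivial integer zero exactly when $s^2$ is a sum of two rational squares. In that case $R$ is bounded, and otherwise $R\to\infty$. This gives (2) and the first claim of (1).

For the second claim of (1), let $m$ be a zero of $q_s$ with $m_3>0$. By (6.3) and Lemma 6.1, there are angles $\theta_h\to\arg m'$ such that $V_h(g_{\theta_h})-V(g_{\theta_h})\gtrsim h/|m|$ for small $h$. The arguments of these zeros are dense, as one sees by multiplying $m_1+im_2$ by $(3+4i)^k$ and $m_3$ by $5^k$. So for each $n$ the open set
$$\{\theta:\ V_h(g_\theta)-V(g_\theta)>h\,\omega(h)\text{ for some }h<1/n\}$$
is dense. By Baire's theorem, some $\theta$ belongs to all these sets.

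In case (3), $|q_s|$ is bounded below on nonzero integer vectors, so $R\asymp1/h$. Neither $3$ nor $1/3$ is a sum of two rational squares. For (4), Lemma 7.2 with $M=h^{-1/2}$ gives $R=h^{-1/2+o(1)}$.

For (5), Roth's theorem [17] states that an algebraic irrational $\alpha$ satisfies $|\alpha-a/d|\ge c(\alpha,\varepsilon)d^{-2-\varepsilon}$ for all integers $a$ and $d\ge1$. Taking $d=m_3^2$, the case $m_3=0$ being trivial, we get $|q_s(m)|\gtrsim_\varepsilon|m|^{-2-2\varepsilon}$. Hence $R\gtrsim_\varepsilon h^{-1/(3+2\varepsilon)}$. If the wall angle $\phi$ is a rational number of degrees, then $\cos2\phi=(1-s^2)/(1+s^2)$ is algebraic. By Niven's theorem [15], it is rational only for $\phi=30^\circ$, $45^\circ$ and $60^\circ$, and the first and last of these are covered by (3). ∎

Only the slope measured in block units matters. Rescaling the vertical axis shows that, for any slope $s$, square-based blocks whose height is $s\sqrt3$ times their width fall under case (3). Second-order accuracy, up to logarithms, can thus always be restored by the shape of the blocks.

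We do not know whether the factor $\log^2(2R)$ in Theorem 7.1 is needed. Our analysis also relies on the slope cone being the same at every point. When it varies with the rock, as [5] allows, a single wall passes through slopes of every arithmetic type, and the order of the error remains to be determined.

## REFERENCES

[1] F. Alvarez, J. Amaya, A. Griewank and N. Strogies, A continuous framework for open pit mine planning. *Math. Methods Oper. Res.* **73** (2011) 29–54.

[2] I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** (1988) 274–291.

[3] J. Bourgain, A quantitative Oppenheim theorem for generic diagonal quadratic forms. arXiv:1604.02087 (2016).

[4] L. Caccetta and L.M. Giannini, The generation of minimum search patterns in the optimum design of open pit mines. *AusIMM Bull. Proc.* **293** (1988) 57–61.

[5] I. Ekeland and M. Queyranne, Optimal pits and optimal transportation. *ESAIM: M2AN* **49** (2015) 1659–1670.

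[6] A. Ghosh and D. Kelmer, A quantitative Oppenheim theorem for generic ternary quadratic forms. arXiv:1606.02388 (2016).

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer (1990).

[8] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. AMS (2004).

[9] R. Khalokakaie, P.A. Dowd and R.J. Fowell, Lerchs–Grossmann algorithm with variable slope angles. *Mining Technology* **109** (2000) 77–85.

[10] H. Lerchs and I.F. Grossmann, Optimum design of open-pit mines. *Trans. CIM* **68** (1965) 17–24.

[11] T. Manole and J. Niles-Weed, Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* **34** (2024) 1108–1135.

[12] G. Matheron, *Paramétrage de contours optimaux*. Note géostatistique 128, Fontainebleau (1975).

[13] K. Matomäki and M. Radziwiłł, Multiplicative functions in short intervals. *Ann. of Math.* **183** (2016) 1015–1056.

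[14] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM (1992).

[15] I. Niven, *Irrational Numbers*. MAA (1956).

[16] J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems. *Manag. Sci.* **22** (1976) 1268–1272.

[17] K.F. Roth, Rational approximations to algebraic numbers. *Mathematika* **2** (1955) 1–20.

[18] M. Saravani and S. Aslanbeigi, On the causal set–continuum correspondence. arXiv:1403.6429 (2014).

[19] M.M. Skriganov, Constructions of uniform distributions in terms of geometry of numbers. *Algebra i Analiz* **6**, no. 3 (1994) 200–230.

[20] N. Technau and M. Widmer, On a counting theorem of Skriganov. arXiv:1611.02649 (2016).
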